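# The Computational Complexity of Optimization by Gaussian Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation minimizes a nonconvex function by following a local minimizer while a Gaussian blur is removed. Mobahi and Fisher proposed a kernel norm, called the optimization complexity, as a measure of the difficulty of this task. We show that this quantity, divided by the squared objective value on the continuation curve, determines the exponent of the worst-case cost of the method. Call the ratio $\kappa$. For a sum of Gaussians described by $L$ bits, with a curve of conditioning as poor as $2^{-L}$, the curve has length at most $2^{\mathrm{poly}(\kappa)}L^{O(\kappa)}$ and its endpoint is computable in that time, in any dimension. The exponent is optimal, unconditionally for the length and under the exponential time hypothesis for the time. When $\kappa$ is unrestricted, it is PSPACE-complete to decide whether continuation reaches 99% of the optimal depth or only 1%. The lower bounds rest on a universality theorem, which reproduces polynomial homotopies by Gaussian ones.

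## 1 Introduction

Many nonconvex objectives are minimized from coarse to fine. The objective is blurred until it has an evident minimizer, and this minimizer is followed as the blur is removed. The procedure is known as ***Gaussian continuation***.

Mobahi and Fisher (2015) asked what makes an objective easy or hard for this procedure, and whether the outcome can be judged without running it. They bounded the final value using a norm $\alpha$ of the objective, which they named the ***optimization complexity***, and computed $\alpha$ for Gaussian ***radial basis functions*** (RBFs). Their work leaves open whether $\alpha$ controls any computational resource, and whether any efficiently computable bound can be accurate.

This paper answers both questions. We summarize the answers here; the full statements are Theorem 4 and Corollary 10. Let $\kappa$ be the largest ratio, along the continuation curve, of $\alpha$ to the squared value of the blurred objective. Let $L$ bound the size of the input and the logarithm of the conditioning of the curve. Then, for fixed large $\kappa$, the worst case over all dimensions is

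$$
\text{length of the curve}=L^{\Theta(\kappa)},\qquad \text{time to find its endpoint}=L^{\Theta(\kappa)}. \tag{1}
$$

Only the lower bound on time uses a complexity assumption. The reason for (1) is that $\kappa$ measures ***memory***. At each moment the curve has only $O(\kappa)$ directions of small curvature, and each such direction can store about $\log L$ bits of a computation.

In particular, bounded $\kappa$ gives polynomial time, even for exponentially ill-conditioned curves. With unbounded $\kappa$, continuation can perform any polynomial-space computation, so no efficient formula predicts its final value even roughly, unless P = PSPACE. We also give a condition, with the sharp constant $3/2$, under which the curve exists and ends at the global minimizer.

All results concern the exact curve. An implementation with a coarse schedule may leave this curve and end elsewhere.

We write $\triangleq$ for definitions, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The operators $\nabla$, $\nabla^2$, $\Delta$ and the Jacobian $\partial$ act on spatial variables. The Fourier transform $\hat f$ is unitary. The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count bit operations.

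## 2 Optimization by Continuation

Coarse-to-fine minimization goes back at least to graduated nonconvexity (Blake and Zisserman 1987) and scale-space matching (Witkin, Terzopoulos, and Kass 1987). Later analyses prove global convergence when minimizers at successive scales lie in nested, strongly convex neighborhoods (Hazan, Levy, and Shalev-Shwartz 2016), or prove convergence to a stationary point (Iwakiri et al. 2022). Jo (2026) studies minimizing branches at small blur. General bounds for path following are expressed through condition numbers (Shub 2009). Finding the global mode of a positive Gaussian sum is a different problem, treated by Lee et al. (2019).

Three lines of work are closest to our lower bounds. Regularization paths and central paths can be exponentially complicated (Mairal and Yu 2012; Allamigeon et al. 2018). The outputs of homotopy methods for fixed points and equilibria are PSPACE-complete (Goldberg, Papadimitriou, and Savani 2013). Local hot spots of heat flow can approximately follow prescribed curves (Enciso, García-Ferrero, and Peralta-Salas 2019), although that result gives no polynomial bound on the description of the initial data. We need polynomially many Gaussians, and a curve that remains a nondegenerate minimizer from infinite blur down to zero.

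We now state the setting. The objective is

$$
f(x)=\sum_{k=1}^K a_k e^{-\|x-x_k\|^2/2},\qquad x\in\mathbb R^d,\qquad \sum_k a_k<0,
$$

with rational weights and centers. Let $g(x;\sigma)$ be its convolution with the Gaussian density of covariance $\sigma^2I$. It is convenient to use $s\triangleq1/(1+\sigma^2)$, which runs from $0$ to $1$ as the blur is removed. Put

$$
U(x,s)\triangleq\sum_k a_ke^{-s\|x-x_k\|^2/2},\qquad
A(s)\triangleq\sum_{j,k}a_ja_ke^{-s\|x_j-x_k\|^2/2}.
$$

Then $g=s^{d/2}U$. The optimization complexity of Mobahi and Fisher, for the Gaussian stabilizer of width $\sqrt{1+\sigma^2}$, is $\alpha(\sigma)=s^dA(s)$.

The map $G\triangleq\nabla U/s$ is analytic at $s=0$. There its only zero is the centroid $\sum a_kx_k/\sum a_k$. We call $f$ ***$L$-regular*** if its encoding has at most $L$ bits and there is a continuous curve with

$$
G(x(s),s)=0,\qquad \partial G(x(s),s)\succeq2^{-L}I,\qquad \|x(s)\|\le2^L\qquad(0\le s\le1). \tag{2}
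$$

This is the usual nondegeneracy assumption in quantitative form. The curve is unique and analytic. Its ***endpoint*** is $\hat x\triangleq x(1)$. Its ***length***, in units of the current kernel width, is $\int_0^1\sqrt s\,\|x'(s)\|\,ds$.

Along the curve, $dg/d\sigma=\sigma\Delta g\ge0$. Thus $g$ decreases as the blur is removed, and $U(x(s),s)<0$ throughout. The ***relative complexity*** is

$$
\kappa(f)\triangleq\max_{0\le s\le1}\frac{A(s)}{U(x(s),s)^2},
$$

that is, the supremum of $\alpha/g^2$ on the curve. Since $\alpha$ decreases in $\sigma$, this ratio is at most $\alpha(0)/(f^\dagger)^2$ for $\sigma\le\sigma_1$, where $f^\dagger$ is the value of $g$ on the curve at $\sigma_1$. These are the two numbers that enter the bound of Mobahi and Fisher.

## 3 Analysis

This section gives the statements and the main ideas. Complete proofs are in the ***supplementary appendix***.

### 3.1 Few Soft Directions

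Let $\mathcal H$ be the Hilbert space with reproducing kernel $e^{-\|x-y\|^2/2}$. Its norm is given by $\|f\|_{\mathcal H}^2=(2\pi)^{-d/2}\int|\hat f|^2e^{\|\omega\|^2/2}d\omega$. For $s>0$, write $\|u\|_s\triangleq\|u(\cdot/\sqrt s,s)\|_{\mathcal H}$, so that $A(s)=\|U\|_s^2$. Expanding $e^{\langle y,y'\rangle}$ in the kernel gives a classical identity (Bargmann 1961), valid about any center $x$:

$$
f(x+y)=e^{-\|y\|^2/2}\sum_\nu c_\nu y^\nu
\quad\Longrightarrow\quad
\|f\|_{\mathcal H}^2=\sum_\nu\nu!\,c_\nu^2. \tag{3}
$$

Mobahi and Fisher used this norm to control the trace of the Hessian. It also controls the whole spectrum.

**Lemma 1 (Soft Directions)** *For $f\in\mathcal H$ and every $x$,*

$$
f(x)^2+\|\nabla f(x)\|^2+\tfrac12\|\nabla^2f(x)+f(x)I\|_F^2\le\|f\|_{\mathcal H}^2.
$$

*Hence, if $\|f\|_{\mathcal H}=1$ and $f(x)\le-m<0$, at most $8/m^2$ eigenvalues of $\nabla^2f(x)$ lie below $m/2$.*

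When $\alpha/g^2<3/2$, no direction can become flat. The existence of the curve then need not be assumed.

**Proposition 2** *Suppose $\alpha(\sigma)<\frac32\big(\min_xg(x;\sigma)\big)^2$ for all $\sigma\ge0$. Then the continuation curve exists, is nondegenerate, and is the unique global minimizer at every $\sigma$.*

An example in Section 3.3 shows that $3/2$ cannot be increased.

### 3.2 Following the Curve

The soft directions change as the curve moves, so we also need to bound the region it can visit. The next lemma uses an energy increment argument of the kind familiar from Frieze and Kannan (1999). Bakshi et al. (2024) use a related packing bound for product states.

**Lemma 3 (Deep Stationary Points)** *Let $\|f\|_{\mathcal H}=1$ and $0<m,r\le1$. The set $\{x: f(x)\le-m,\ \|\nabla f(x)\|\le mr/2\}$ is covered by $2^{\mathrm{poly}(1/(mr))}$ sets of diameter at most $4r$, independently of $d$.*

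Near any such point we solve for the stiff coordinates in terms of the soft ones, which is a Lyapunov–Schmidt reduction. What remains is, to exponential accuracy, a polynomial system in $O(\kappa)$ unknowns. Its solution can be advanced by long steps, however small the curvature is.

**Algorithm 1** Continuation in the Soft Directions

```
Start at the centroid and take one short Newton step.
While s < 1:
    Eliminate the stiff coordinates near the current point.
    Approximate the remaining equations by polynomials.
    Find a plane algebraic curve containing each soft coordinate.
    Until the point leaves this chart or the current window of s ends:
        Jump to just before the next exceptional parameter value,
          keeping the rank of each coordinate among the real roots.
        Cross that value by a short Newton step.
Output the current point.
```

**Theorem 4 (Upper Bound)** *If $f$ is $L$-regular and $\kappa(f)\le\kappa$, its curve has length at most $2^{\mathrm{poly}(\kappa)}L^{O(\kappa)}$. Given $f$, $L$ and $\kappa$, a deterministic algorithm computes $\hat x$ and $f(\hat x)$ to error $2^{-L}$ in time $2^{\mathrm{poly}(\kappa)}L^{O(\kappa)}$.*

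### 3.3 Removing the Constraint of the Heat Equation

For lower bounds we must design the objective at all scales, although one scale determines the others. Auxiliary coordinates give the necessary freedom.

Let $\phi(\xi,s)$ be a polynomial and let $\mathcal L\triangleq-2\partial_s-\Delta_\xi$. For $\xi'\in\mathbb R^q$, define

$$
\Phi(\xi,\xi',s)\triangleq\phi+\frac1q\sum_{j=1}^q\sum_{i\ge1}\frac{(\xi'_j)^{2i}}{(2i)!}\,\mathcal L^i\phi. \tag{4}
$$

The sum is finite. It averages $q$ copies of the classical sideways series for the heat equation (Widder 1975). We measure its two parts by the seminorms

$$
|\phi|_s\triangleq\big\|e^{-\|y\|^2/2}\phi(\sqrt s\,y,s)\big\|_{\mathcal H},\qquad
\mathcal N_s(\phi)^2\triangleq\sum_{i\ge1}\frac{s^{2i}}{(2i)!}\,|\mathcal L^i\phi|_s^2 .
$$

**Lemma 5 (Lifting)** *Let $X=(x,w)$ with $w\in\mathbb R^q$, and let $u(X,s)\triangleq e^{-s\|X\|^2/2}\Phi(sX,s)$. Then*

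$$
u(X,s)=\Phi(\partial_Y,0)\,e^{-s\|X-Y\|^2/2}\Big|_{Y=0}. \tag{5}
$$

*The function $u$ is even in each $w_j$. Moreover $u=u_0+u_1$, where $u_0=e^{-s\|X\|^2/2}\phi(sx,s)$, the part $u_1$ vanishes at $w=0$, and*

$$
\|u_0\|_s=|\phi|_s,\qquad \|u_1\|_s=\mathcal N_s(\phi)/\sqrt q .
$$

Replacing the derivatives in (5) by finite differences turns $-u$ into the function $U$ of an RBF objective.

**Example** Take $\phi=1+(1+\varepsilon)\xi^2/2$ in one variable. Then $u(0,s)=1$ and $\|u\|_s^2\le3/2+O(\varepsilon)$ for large $q$. Central differences preserve the symmetry, so the origin is the centroid and is stationary for all $s$. At $s=1$, however, $-u$ has negative curvature there. Thus Proposition 2 fails with any constant above $3/2$.

### 3.4 Universality of the Gaussian Homotopy

Next we embed a prescribed potential $H(z,s)$. Write $x=(x_0,z)$ and $\rho=\|x\|^2$. The key identity is

$$
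\max_\rho\ e^{-s\rho/2}(\rho-H)=\tfrac2s\,e^{-1-sH/2}. \tag{6}
$$

The coordinate $x_0$ absorbs the Gaussian envelope, and $z$ feels only $H$.

Call a rational polynomial ***local*** if each monomial contains at most 20 distinct variables; any fixed bound would do. Its ***size*** is the sum of its encoding length, degree and number of variables. Define the seminorm

$$
\Lambda(R)\triangleq\sup_{0<s\le1}\big(|s^2R|_s+\mathcal N_s(s^2R)\big)/s .
$$

On a monomial $\xi^\nu s^b$, both $|\cdot|_s$ and $\mathcal N_s$ are proportional to $s^{|\nu|/2+b}$. Hence $\Lambda(R)$ is at most the sum of the absolute coefficients times $2^{\mathrm{poly}(\deg R)}$.

**Lemma 6 (Realization)** *Let $R$ be a local polynomial with $\Lambda(R)\le\Lambda\in\mathbb N$, and put $H(z,s)\triangleq R(sz,s)$ for $z\in\mathbb R^n$. Let $\theta,r\in(0,10^{-4}]$ be rational. Let $\mathcal B_s\subset\{\|z\|\le3/4\}$, $0\le s\le1$, be continuously moving closed balls of radius $r$. Suppose that for $0<s\le1$:*

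*(i) on $\mathcal B_s$, the function $H(\cdot,s)$ is convex with values in $[0,11]$;*

*(ii) for $0\le\mu\le\theta/s$, every minimizer of $H+\mu\|z\|^2/2$ on $\mathcal B_s$ is interior.*

*Then one can construct an $L$-regular objective $f$ with $\kappa(f)\le C(n+\Lambda^2)$, such that $n$ coordinates of its curve stay within $2r$ of the center of $\mathcal B_s$. Both $L$ and the construction time are polynomial in $\Lambda$ and the sizes of $R,\theta,r$. With $H_*\triangleq\min_{\mathcal B_1}H(\cdot,1)$,*

$$
\big|f(\hat x)+2e^{-1-H_*/2}\big|\le10^{-3}.
$$

*If $H(\cdot,1)\ge0$ everywhere, then $f\ge-2/e-10^{-3}$.*

**Theorem 7 (Universality)** *Let $h(z,s)$ be a local polynomial, $z\in\mathbb R^n$. Suppose it has a continuous stationary curve $z(s)$, $0\le s\le1$, with $z(0)=0$, $\|z(s)\|\le1/2$ and $\nabla^2h(z(s),s)\succeq2^{-b}I$. Then one can construct an $L$-regular objective with relative complexity $O(n)$, such that $n$ coordinates of its curve are within $2^{-b}$ of $z(s)$ for every $s$. Both $L$ and the construction time are polynomial in $b$ and the size of $h$.*

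### 3.5 Programs as Curves

A ***program*** has $k\ge2$ registers with values in $\mathbb Z_N$, where $N$ is even, and a list of $M\ge1$ gates. Each gate adds to one register a tabulated function of at most three other registers. The registers start at zero, and the list is executed $T<N^k$ times. The first register is promised to end at $0$ or $N/2$, and the program ***accepts*** in the latter case. From here on, "poly" without an argument means $(kNM)^{O(1)}$.

We store each register as an $N$th root of unity. A gate moves the $N$th power of its target around the origin, which carries the target to another root. Repeated powering supplies a clock with $T$ turns.

**Lemma 8 (Encoding)** *Given a program, put $n=4k+2$, $\omega_0(z)\triangleq1-8n(z_1+\mathrm iz_2)$ and $v\triangleq z_n$. In time poly one can construct a polynomial map $\Psi:\mathbb R^n\to\mathbb R^{n-2}$, with at most eight variables per monomial, such that*

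$$
\omega_0(z)=e^{\mathrm i\chi},\qquad\Psi(z)=0
$$

*has a continuous solution $z(\chi)$, $0\le\chi\le2\pi$, with the following properties.*

*(i) The inverse Jacobian of the system along it has norm at most $2^{\mathrm{poly}}$.*

*(ii) It starts at $0$ and satisfies $\|z\|\le0.7$ and $-0.01\le v\le0.51$.*

*(iii) It ends with $v=1/2$ if the program accepts, and with $v=0$ otherwise.*

*(iv) One coordinate equals $(1-\cos T\chi)/(8n)$.*

### 3.6 Simulation and Final Bounds

To make the answer visible in the objective value, we add a double well in $v$ with unequal depths. Its strength vanishes at $s=1/2$, and the program runs in a short interval around that moment.

**Theorem 9 (Simulation)** *From any program one can construct, in time poly, an $L$-regular objective $f\ge-1$ with $L\le\mathrm{poly}$ and $\kappa(f)\le Ck$, such that*

$$
f(\hat x)\le-0.99\ \text{ if the program accepts},\qquad f(\hat x)\ge-0.01\ \text{ otherwise}. \tag{7}
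$$

*Its curve has length at least $c(T-1)/k$.*

Let ***Prediction*** be the problem of deciding which inequality in (7) holds. The input is an $L$-regular $f\ge-1$ that satisfies one of them, with $L$ written in unary. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$ (Impagliazzo and Paturi 2001).

**Corollary 10 (Lower Bounds)**

*(i) For every sufficiently large $\kappa$ and all $L\ge L_0(\kappa)$, some $L$-regular objective of relative complexity at most $\kappa$ has a curve of length at least $L^{c\kappa}$.*

*(ii) Under ETH, Prediction for relative complexity at most $\kappa$ cannot be solved in time $F(\kappa)L^{o(\kappa)}$, for any function $F$.*

*(iii) Prediction is PSPACE-complete under polynomial-time Turing reductions.*

Together with Theorem 4, this proves (1). Part (iii) also limits guarantees computed in advance. On these instances $f(\hat x)$ always lies in $[-1,0]$. Unless P = PSPACE, no polynomial-time upper bound on $f(\hat x)$ is always within $0.97$ of it.

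## 4 Conclusion & Future Works

Relative to the depth of the curve, the optimization complexity is the exponent of the worst-case cost of Gaussian continuation. It bounds the number of soft directions, and every one of those directions, up to a constant factor, can be used as a register.

Our hard instances have weights of both signs and exponentially small curvature. We do not determine what happens when all weights have one sign, as in annealed mean shift, or when the input is randomly perturbed. We have also not optimized the factor $2^{\mathrm{poly}(\kappa)}$ in Theorem 4.

# SUPPLEMENTARY APPENDIX

## A Standard Tools

**Fact A (Persistence of a Zero)** Let $\|J^{-1}\|\le1/\lambda$. Suppose a map $E$ satisfies $\|\partial E-J\|\le\lambda/2$ on the real or complex ball of radius $r$ about $x$, and $\|E(x)\|\le\lambda r/2$. Then $E$ has exactly one zero in the ball. This zero is within $2\|E(x)\|/\lambda$ of $x$, and $\|(\partial E)^{-1}\|\le2/\lambda$ there. It depends continuously, or holomorphically, on parameters when the data do.

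Indeed, $y\mapsto y-J^{-1}E(y)$ maps the ball into itself and contracts by a factor $1/2$. Iterating it computes the zero at one bit per step.

**Fact B (Interior Minimizers)** Let $\lambda I\preceq\nabla^2h\preceq BI$ on a ball $\mathcal B$ of radius $r$, whose center $z_c$ is stationary for $h$. Put $r'\triangleq\frac r2\sqrt{\lambda/B}$. Let $S$ be continuous, and suppose some $z_*$ within $r'$ of $z_c$ satisfies $S(z_*)\le\min_{\mathcal B}S+\lambda r^2/4$. Then every minimizer of $h+S$ on $\mathcal B$ is interior.

Indeed, $h+S$ exceeds $h(z_c)+\min_{\mathcal B}S$ by at least $\lambda r^2/2$ on the boundary, and by at most $3\lambda r^2/8$ at $z_*$.

**Fact C (Quantifier Elimination)** Consider a formula with two free variables, at most $n$ existentially quantified real variables, and $n+1$ integer polynomials of degree at most $D\ge2$ with $b$-bit coefficients. An equivalent quantifier-free formula can be computed in time $(nD)^{O(n)}b^{O(1)}$. The number and degrees of its polynomials are $(nD)^{O(n)}$ (Basu, Pollack, and Roy 2006, Chapter 14).

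We also use the standard polynomial-time algorithms for square-free parts, discriminants and real root isolation from the same book.

## B Proofs

**Proof of Lemma 1** Let $F(y)=e^{\|y\|^2/2}f(x+y)$. Then $F(0)=f(x)$, $\nabla F(0)=\nabla f(x)$ and $\nabla^2F(0)=\nabla^2f(x)+f(x)I$. Keeping the terms of degree at most two in (3) gives the inequality. Each eigenvalue of $\nabla^2f(x)$ below $m/2$ gives an eigenvalue of $\nabla^2F(0)$ below $-m/2$, and $\|\nabla^2F(0)\|_F^2\le2$. □

**Proof of Proposition 2** First let $x$ be a stationary point of some $p\in\mathcal H$, with $p(x)=-m<0$ and $\|p\|_{\mathcal H}^2<\frac32m^2$. Write

$$
p(x+y)=e^{-\rho/2}\big(-m+F_2(y)\big),\qquad\rho=\|y\|^2,
$$

where $F_2$ contains only terms of degree at least two. By (3) and Cauchy–Schwarz, for $y\ne0$,

$$
F_2(y)^2<\tfrac12m^2(e^\rho-1-\rho)\le m^2(e^{\rho/2}-1)^2 .
$$

The second inequality holds coefficientwise, since $1\le2-4\cdot2^{-j}$ for $j\ge2$. Hence $p(x+y)>-m$, and $x$ is the unique global minimizer. Lemma 1 gives $\|\nabla^2p(x)-mI\|_F<m$, so $x$ is nondegenerate.

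For $s>0$, the function $U(\cdot,s)$ has negative integral and vanishes at infinity, so it has a negative minimum. By the above, its minimizer is unique and nondegenerate. The implicit function theorem continues it locally in $s$. The inequality $A<\frac32U^2$ persists nearby, so the continued point is again the global minimizer. The same argument applies to the branch leaving the centroid at $s=0$, where $A/U^2=1$. The minimizers therefore form the required curve. □

**Proof of Lemma 3** Call the set $Z$. Suppose $M$ of its points have mutual distances at least $\rho\triangleq\sqrt{2\log(2/m^2)}$. Pairing $f$ with the sum of their kernels gives $Mm\le(M+M^2m^2/2)^{1/2}$, so $M\le2/m^2$. Thus $2/m^2$ balls of radius $\rho$ cover $Z$.

Next, suppose $y_0,\dots,y_n\in Z$, and each $y_i$ with $i\ge1$ has distance $h_i\ge r$ from the affine hull of its predecessors. Choose orthonormal coordinates with origin $y_0$ in which the $i$th coordinate of $y_i$ is $h_i$ and its later coordinates vanish. In (3), let $f_i$ collect the monomials whose last variable is the $i$th. Then $\sum_i\|f_i\|_{\mathcal H}^2\le1$.

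At $y_i$, the operator $\partial_i+h_i$ differentiates only the power series in (3). Among its monomials, only those of $f_i$ contribute. Using Lemma 1 for $f_i$, we get

$$
\tfrac12h_im\le|\partial_if(y_i)+h_if(y_i)|=|\partial_if_i(y_i)+h_if_i(y_i)|\le\sqrt{1+h_i^2}\,\|f_i\|_{\mathcal H}.
$$

So $\|f_i\|_{\mathcal H}^2\ge m^2r^2/8$, and $n\le8/(mr)^2$. A maximal sequence gives an affine space of dimension $n$ within $r$ of all of $Z$. Project each of the balls onto this space and cover the projection by $(1+2\rho/r)^n$ balls of radius $r$. Their preimages in $Z$ have diameter at most $4r$. □

**Proof of Theorem 4** We may assume that $\kappa$ is an integer and $L\ge\kappa$, since increasing $L$ to $\kappa$ costs a factor $\kappa^{O(\kappa)}$.

*Step 1: short steps.* For $\|x\|\le2^L+1$ and $0\le s\le1$, the derivatives of $G$ of order at most two are bounded by $2^{CL}$. By (2), $\|x'(s)\|\le2^{CL}$. Fact A then gives $\delta=2^{-CL}$ with the following property. From a $\delta$-approximation of $x(s)$, we can compute $x(s')$ for any rational $s'$ with $|s'-s|\le\delta$, in time polynomial in $L$, the size of $s'$ and the number of bits required. Call this a *short step*. One short step covers $[0,\delta]$, which contributes length at most $1$.

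*Step 2: windows.* Fix $s_0\ge\delta$ and set

$$
y=\sqrt{s_0}\,x,\qquad s=\frac{s_0}{1-t/(4d)},\qquad p(y,t)\triangleq\frac{(s/s_0)^{d/2}\,U(x,s)}{\sqrt{A(s_0)}} .
$$

Thus $p$ is a constant multiple of $g$, with $\|p(\cdot,0)\|_{\mathcal H}=1$ and $\hat p(\omega,t)=e^{t\|\omega\|^2/(8d)}\hat p(\omega,0)$. Put $\gamma=1-1/(2d)$. For complex $y,t$ with $\|\mathrm{Im}\,y\|\le1$ and $|t|\le1$, Fourier inversion and Cauchy–Schwarz give

$$
|p(y,t)|^2\le\gamma^{-d/2}e^{2/\gamma}\le\sqrt2\,e^4 .
$$

By Cauchy's estimates, derivatives of $p$ of order at most three have operator norm at most $C$ when $\|\mathrm{Im}\,y\|,|t|\le1/2$. This constant does not depend on $d$.

Let $m=1/(2\sqrt\kappa)$. Take $r=c_1^2m^2$ and a rational $t_0$ comparable to $c_2mr$, for sufficiently small constants $c_1,c_2$. The *window* is $0\le t\le t_0$, cut off if $s$ reaches $1$. A total of $O(Ld/t_0)=L^{O(1)}$ windows cover $[\delta,1]$, so it suffices to treat one.

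On the curve $y(t)$ we have $\nabla^2p\succeq\lambda I$ with $\lambda=2^{-CL}$. Since $g$ decreases along the curve, we also have $p(y(t),t)\le-2m$. Hence all points within $t_0$ of the curve belong to

$$
Z\triangleq\{y: p(y,0)\le-m,\ \|\nabla p(y,0)\|\le Ct_0\}.
$$

By Lemma 3, applied with $r/32$, the set $Z$ is covered by $2^{\mathrm{poly}(\kappa)}$ sets of diameter at most $r/8$.

*Step 3: charts.* Let $y_*\in Z$. By Lemma 1 there are orthonormal coordinates $y=y_*+(u,v)$ with $u\in\mathbb R^n$, $1\le n\le32\kappa$, and $\nabla_v^2p(y_*,0)\succeq(m/3)I$. The slack between $m/2$ and $m/3$ allows a rational orthonormal frame, found by approximate diagonalization. If $n=d$, omit $v$.

Apply Fact A to $\nabla_vp$ on the complex ball $\|v\|\le c_1m$. For complex $\|(u,t)\|\le r$, it gives a unique zero $V(u,t)$. This zero is holomorphic, is real for real arguments, and satisfies

$$
\|V(u,t)\|\le(C/m)\,(\|u\|+|t|+t_0). \tag{8}
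$$

The reduced map $Q(u,t)\triangleq\nabla_up\big(y_*+(u,V(u,t)),t\big)$ is holomorphic and bounded by $C$ on that ball. Say that the curve is *in the chart* when $\|y(t)-y_*\|\le r/8$. Then $v(t)=V(u(t),t)$ and $Q(u(t),t)=0$. Also $\partial_uQ\succeq\lambda I$ there, because $\partial_uQ$ is a Schur complement of $\nabla^2p$.

Let $\varepsilon=2^{-C'L}$ for a sufficiently large constant $C'$. The homogeneous Taylor terms of $Q$ decay geometrically on the ball of radius $r/2$. Truncating at degree $O(L)$ and rounding therefore gives a rational polynomial map $P$ that is within $\varepsilon$ of $Q$, together with two derivatives, on the ball of radius $r/3$.

The coefficients of $P$ have $L^{O(1)}$ bits and can be computed in time $L^{O(\kappa)}$. To do so, apply the discrete Fourier transform on a product of circles of radius $r/(2\sqrt{n+1})$, with $L^{O(1)}$ points on each circle. Each value of $Q$ is obtained by the iteration of Fact A. The aliasing error decays exponentially in the number of points per circle.

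On the ball of radius $r/3$, the first two derivatives of $Q$ and $V$ are at most $\mathrm{poly}(\kappa)$. So, while the curve is in the chart, Fact A gives a nondegenerate zero $\tilde u(t)$ of $P(\cdot,t)$ with

$$
\|\tilde u-u\|\le2\varepsilon/\lambda,\qquad \|\tilde u'-u'\|\le\mathrm{poly}(\kappa)\,\varepsilon/\lambda^3\le1. \tag{9}
$$

The second estimate follows by differentiating $P(\tilde u,t)=0$ and $Q(u,t)=0$.

*Step 4: length.* For each $i\le n$, project the set $\{P=0,\ \det\partial_uP\ne0\}$ to the $(t,u_i)$-plane. For fixed $t$ there are finitely many nondegenerate zeros, so the projection has empty interior. Fact C describes it by sign conditions. At each of its points some nonzero polynomial of this description vanishes, since otherwise a neighborhood would satisfy the same conditions.

Take the square-free part of the product of these nonzero polynomials. In time $L^{O(\kappa)}$ we obtain a nonzero polynomial $q_i$, of degree $L^{O(\kappa)}$, with

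$$
q_i(t,\tilde u_i(t))=0
$$

whenever the curve is in the chart.

For all but finitely many $a$, the polynomial $q_i(\cdot,a)$ is nonzero, so $\tilde u_i$ takes the value $a$ at most $\deg q_i$ times. Integrating over $a\in[-1,1]$ gives $\int|\tilde u_i'|\,dt\le2\deg q_i$, where the integral includes all visits to the chart. By (9) and the derivative bound on $V$, the total length of the curve in the chart is $L^{O(\kappa)}$.

Each covering set from Step 2 lies in one chart, and $\sqrt s\,\|dx\|\le2\|dy\|$. Summing over the covering sets and the windows proves the length bound.

*Step 5: long steps.* Open a chart at a rational approximation of the current point. Choose a rational $b\in[t_0/(2n),t_0/n]$ such that no $q_i(\cdot,\pm b)$ is identically zero; only $L^{O(\kappa)}$ values are excluded. Call $t$ *exceptional* if it is a root of some $q_i(\cdot,\pm b)$, or of the leading coefficient or discriminant of some $q_i$ with respect to $u_i$. There are $L^{O(\kappa)}$ exceptional values. Enclose them in rational intervals small enough to cross by short steps.

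Consider a closed interval with no exceptional value, at whose left end the curve is in the chart and $\|\tilde u\|_\infty<b$. While the curve remains in the chart, no $\tilde u_i$ can reach $\pm b$. Then (8) and (9) give $\|y(t)-y_*\|\le r/16$, so the curve remains in the chart on the whole interval. The real roots of $q_i(t,\cdot)$ are simple and vary continuously there. Hence $\tilde u_i$ has a constant rank among them.

At the left end, refine $\tilde u$ by Fact A until these ranks are identified. By the root separation bound, $L^{O(\kappa)}$ bits suffice. At the right end, select the roots of the same ranks and evaluate $V$. By (9), for large $C'$ this recovers the curve within the tolerance $\delta$ of Step 1. This is a *long step*.

Alternate long and short steps. Open a new chart whenever the computed $\|u\|_\infty$ exceeds $b/2$. Each chart costs $L^{O(\kappa)}$, and the curve travels at least $b/3=1/\mathrm{poly}(\kappa)$ between successive openings in a window. Step 4 therefore bounds the number of charts by $2^{\mathrm{poly}(\kappa)}L^{O(\kappa)}$. A final refinement at $s=1$ gives $\hat x$ and $f(\hat x)$ to the stated accuracy. □

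**Proof of Lemma 5** Differentiating (4) gives $\Delta_{\xi'}\Phi=\mathcal L\Phi$. Hence $(2\partial_s+\Delta_\Xi)\Phi=0$, where $\Xi=(\xi,\xi')$. The polynomial

$$
\Phi(\partial_Y,0)\,e^{\langle\Xi,Y\rangle-s\|Y\|^2/2}\big|_{Y=0}
$$

solves the same equation and equals $\Phi$ at $s=0$. The equation determines all coefficients in $s$, so the two polynomials agree. Substituting $\Xi=sX$ gives (5).

Evenness and the decomposition are visible in (4). By (3), its terms with different $(i,j)$ are orthogonal. The term $(i,j)$ has squared norm $q^{-2}s^{2i}|\mathcal L^i\phi|_s^2/(2i)!$, and summing gives the last claim. □

**Proof of Lemma 6** Write $x=(x_0,z)$ and $\xi=(\xi_0,\xi_z)$. Apply Lemma 5 to

$$
\phi(\xi,s)=\theta(1+\xi_0)+\|\xi\|^2-s^2R(\xi_z,s),\qquad q=10^8(2n+2+\Lambda)^2 .
$$

Since $\mathcal L(1+\xi_0)=0$ and $\mathcal L\|\xi\|^2=-2(n+1)$, we get

$$
\|u_0\|_s\le2\theta+\big(\sqrt{2n+2}+\Lambda\big)s,\qquad \|u_1\|_s\le10^{-4}s. \tag{10}
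$$

*Step 1: the curve on $w=0$.* There $u=e^{-s\|x\|^2/2}\psi$, where

$$
\psi=\theta(1+sx_0)+s^2(\|x\|^2-H).
$$

Fix $s>0$ and maximize $u$ over $x_0\ge0$, $z\in\mathcal B_s$. A positive maximum exists, since $u$ is positive for large $x_0$ and tends to zero. Because $\partial_{x_0}u>0$ at $x_0=0$, any maximizer has $x_0>0$ and $\partial_{x_0}u=0$. This equation says $\psi=2s+\theta/x_0$, or equivalently

$$
\theta(1-1/x_0)+\theta sx_0+s^2(\|x\|^2-H)-2s=0. \tag{11}
$$

If $x_0\le1$, the left side is at most $s(\theta+25/16-2)<0$. So $x_0>1$, and (11) gives $s\|x\|^2\le13$ and $\theta(1-1/x_0)\le13s$. In particular, either $x_0\le2$ or $\theta\le26s$. Consequently,

$$
\|x\|\le19/\sqrt\theta,\qquad u\ge0.003\,s,\qquad u\ge c\,(s+\theta). \tag{12}
$$

At the maximizer,

$$
\nabla_zu=-s^2e^{-s\|x\|^2/2}(\nabla H+\mu z),\qquad \mu=\frac{\theta}{sx_0}\le\frac\theta s .
$$

The first-order condition on the ball therefore says that $z$ minimizes the convex function $H+\mu\|z\|^2/2$ on $\mathcal B_s$. By (ii), $z$ is interior, so the maximizer is stationary. Differentiating once more, and regarding $H$ as a function of $x$, we obtain

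$$
-\frac1s\nabla_x^2u=e^{-s\|x\|^2/2}\Big(\frac\theta{x_0}I+s\nabla^2H+s\psi\,xx^{\mathsf T}\Big)\succeq c\,\theta^{3/2}I. \tag{13}
$$

In the coordinates $(\rho,z)$ with $\rho=\|x\|^2$, the domain is convex and $x_0=\sqrt{\rho-\|z\|^2}$ is concave. Hence $\psi$ is concave, and $u$ is log-concave where it is positive. The maximizers thus form a convex set. They are isolated by (13), so there is exactly one.

The implicit function theorem continues this point locally in $s$. By log-concavity, the continued stationary point is again the maximizer. We obtain a continuous curve on $(0,1]$.

*Step 2: the auxiliary coordinates.* By evenness, the curve is stationary in $w$, and all mixed second derivatives involving a $w_j$ vanish on it. Lemma 1 and (10) give $|\partial_{w_j}^2u_1|\le3s\|u_1\|_s\le3\cdot10^{-4}s^2$. With (12), this yields $-\partial_{w_j}^2u/s\ge0.9u\ge c\theta$. So the bound in (13) holds for the full Hessian.

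By (5), the map $-\nabla u/s$ extends analytically to $s=0$. There it equals $\theta(X-e_0)$, where $e_0$ is the unit vector along $x_0$. The curve is bounded by (12), so it converges to $e_0$ as $s\to0$. Finally, (10) and (12) give $\|u\|_s^2/u^2\le C(n+\Lambda^2)$ along it.

*Step 3: values.* At $s=1$ and $w=0$, the term of $u$ containing $\theta$ has absolute value at most $2\theta$. By (6), the final value of $u$ is within $2\theta$ of $2e^{-1-H_*/2}$. The maximizing value $\rho=2+H_*$ is feasible because $\|z\|<1$. If $H(\cdot,1)\ge0$ everywhere, then (6) and (10) give $u\le2/e+2\theta+10^{-4}$ on the whole space.

*Step 4: finite differences.* In (5), replace each partial derivative by a forward difference quotient of rational step $h$, and change the sign. The result is the function $U$ of an RBF objective with total weight $-\theta$.

Let $\Pi$ denote a sufficiently large polynomial in the input parameters. Each monomial of $\Phi$ has boundedly many variables, so $\Phi$ has at most $\Pi$ monomials and the objective has at most $\Pi$ centers. The kernels

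$$
e^{-s\|X-Y\|^2/2},\qquad (Y-X)\,e^{-s\|X-Y\|^2/2},\qquad e^{-s\|Y-Y'\|^2/2}
$$

produce $U$, $G$ and $A$, respectively. Their derivatives of the required orders are at most $2^\Pi$ for $0\le s\le1$, $\|X\|\le20/\sqrt\theta$ and $\|Y\|,\|Y'\|\le1$. Hence $U$, $G$, $\partial G$ and $A$ differ from their counterparts for $-u$ by at most $h2^\Pi$ on this region. At $s=1$ the estimate for $U$ holds for all $X$, because derivatives of a Gaussian are bounded.

Take $h$ exponentially small in a larger polynomial. Fact A and (13) give a curve satisfying (2) with polynomial $L$, within $r$ of the curve constructed above. Since $u\ge c\theta$ on that curve, the bound on the relative complexity persists. The value estimates hold with total error at most $10^{-3}$. □

**Proof of Theorem 7** Let $B\ge1$ bound $h$ and its first three derivatives for $\|z\|\le1$ and $0\le s\le1$. Take $\lambda=2^{-b-1}$ and $r=\min(\lambda/B,10^{-4})$, and center $\mathcal B_s$ at $z(s)$. Then $\lambda I\preceq\nabla^2h\preceq BI$ on $\mathcal B_s$.

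Put $D=\deg h$ and $H=\eta s^D(h+B)$. This has the form $R(sz,s)$. Choose $\eta>0$ so that $\Lambda(R)\le1$ and $H\le11$ on the balls. Condition (i) of Lemma 6 then holds.

For (ii), use Fact B with $S=\mu\|z\|^2/(2\eta s^D)$. Since $\|z'(s)\|\le B/\lambda$, we have $\|z(s)\|\le r'$ for $s\le s_1\triangleq r'\lambda/B$. In this range take $z_*=0$. For $s\ge s_1$ take $z_*=z(s)$, which works once $\theta\le\eta s_1^{D+1}\lambda r^2/4$. All parameters need only polynomially many bits, and Lemma 6 applies. □

**Proof of Lemma 8** *The clock.* Let $T_1,\dots,T_k$ be the base-$N$ digits of $T$, most significant first. Impose

$$
\omega_1=\omega_0^{T_1},\qquad \omega_j=\omega_{j-1}^N\,\omega_0^{T_j}\quad(2\le j\le k).
$$

Then $\omega_k=e^{\mathrm iT\chi}$.

*Ideal gates.* Divide the unit circle into $M$ equal consecutive arcs, starting at $1$. Let $\gamma_l(\omega)=\omega^M$ on the $l$th arc and $\gamma_l(\omega)=1$ elsewhere. Each $\gamma_l$ is $M$-Lipschitz in the angle. The polynomial

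$$
e_a(\zeta)=\frac1N\sum_{j=0}^{N-1}\big(\zeta e^{-2\pi\mathrm ia/N}\big)^j
$$

is the indicator of $e^{2\pi\mathrm ia/N}$ among the $N$th roots of unity.

Let gate $l$ have control registers $l_1,l_2,l_3$, repeated if necessary, and table $t_l(a,b,c)\in\{0,\dots,N-1\}$. For each register $j$, impose

$$
\zeta_j^N=1+\sum_{l\text{ with target }j}\ \sum_{a,b,c}e_a(\zeta_{l_1})\,e_b(\zeta_{l_2})\,e_c(\zeta_{l_3})\,\big(\gamma_l(\omega_k)^{t_l(a,b,c)}-1\big). \tag{14}
$$

Start with all $\zeta_j=1$. On the $l$th arc, every register except the target has the equation $\zeta_j^N=1$ and stays fixed. The target has the equation $\zeta_j^N=\gamma_l^{t}$, where $t$ is the table entry selected by the controls. As $\gamma_l$ makes one turn, the target is multiplied by $e^{2\pi\mathrm it/N}$. Thus this continuous solution executes the program.

Along it, the Jacobian of (14) in $\zeta$ has diagonal entries of modulus $N$. Its only other nonzero entries lie in the row of the active target. Its inverse therefore has norm at most poly.

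*Polynomial gates.* On the polydisc of radius $1+1/N$, the first two derivatives of (14) in $(\zeta,\gamma)$ are at most poly. By Fact A, we may replace the $\gamma_l$ by continuous functions within a suitable distance $1/\mathrm{poly}$. The new system has a continuous solution within $0.01$ of the ideal one, with inverse Jacobian at most poly. The two solutions coincide wherever all the replacements are exact.

Fejér means of degree poly achieve this accuracy. Round their coefficients, and adjust the constant terms so that each has value exactly $1$ at $\omega=1$. Write them as polynomials in $\omega_k$ and $\bar\omega_k$. The solution is then exact at $\chi=0$ and $\chi=2\pi$.

*Real coordinates.* Use the real and imaginary parts of $(1-\omega_j)/(8n)$ and $(1-\zeta_j)/(8n)$, with one exception: for the real part of $\zeta_1$ use $v=(1-\mathrm{Re}\,\zeta_1)/4$. Let $\Psi$ consist of the real and imaginary parts of the clock and register equations. Each monomial involves at most four complex variables and has degree at most poly, so $\Psi$ has size poly.

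The full Jacobian is block triangular in the order $\omega_0,\dots,\omega_k,\zeta$, which gives (i). Properties (ii)–(iv) follow from the choice of coordinates, because $\zeta_1$ ends at $-1$ exactly when the program accepts. □

**Proof of Theorem 9** Take the system of Lemma 8 and put

$$
h_\chi(z)=|\omega_0(z)-e^{\mathrm i\chi}|^2+\|\Psi(z)\|^2 .
$$

At $z(\chi)$, this function vanishes and has Hessian $2J^{\mathsf T}J$, where $J$ is the Jacobian of the system. Hence there are $\lambda,r\ge2^{-\mathrm{poly}}$ and $B\le2^{\mathrm{poly}}$, with $r\le10^{-4}/n$, such that $\lambda I\preceq\nabla^2h_\chi\preceq BI$ on the ball of radius $r$ about $z(\chi)$. Let $r'$ be as in Fact B.

Set $\chi=\pi+2\arctan\tau$. Then

$$
h(z,\tau)\triangleq h_\chi+\tau^2|\omega_0-e^{\mathrm i\chi}|^2=|(1-\mathrm i\tau)\omega_0+1+\mathrm i\tau|^2+\|\Psi\|^2
$$

is a local polynomial, quadratic in $\tau$. Let $D$ be its degree. The curve $z(\chi)$ is $2^{\mathrm{poly}}$-Lipschitz. So there is $1\le\tau_0\le2^{\mathrm{poly}}$ such that it is within $r'$ of $z(0)=0$ for $\tau\le-\tau_0$, and within $r'$ of $z(2\pi)$ for $\tau\ge\tau_0$.

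The double well is

$$
W(v)\triangleq10(1-2v)^2(1+4v+16v^2)\ge0,\qquad W'(v)=80v(1-2v)(1-16v).
$$

It has local minima $W(0)=10$ and $W(1/2)=0$, and it is convex within $0.02$ of each. On $[-0.02,0.52]$ it is at most $10.1$. Define

$$
\tau=\frac{2s-1}{\varepsilon},\qquad H(z,s)=\eta\,\varepsilon^2s^Dh(z,\tau)+s^4(2s-1)^4W(v),
$$

and center $\mathcal B_s$ at the corresponding point $z(\chi)$. This $H$ is nonnegative and has the form $R(sz,s)$ with $R$ local. We choose $\eta$, $\varepsilon$ and $\theta$ in that order, each at least $2^{-\mathrm{poly}}$.

The coefficients of $\varepsilon^2h(z,(2s-1)/\varepsilon)$ are at most $2^{\mathrm{poly}}$, uniformly in $\varepsilon\le1$. Choose $\eta$ so that the first term of $H$ is at most $10^{-3}$ for $\|z\|\le1$ and contributes at most $1$ to $\Lambda(R)$. The second term is a fixed polynomial in $(v,s)$. Hence $\Lambda(R)\le C$, and $H\le11$ on the balls.

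To check the remaining hypotheses of Lemma 6, write

$$
\frac{H+\mu\|z\|^2/2}{\eta\varepsilon^2s^D}=h_\chi+S,\qquad S=\tau^2|\omega_0-e^{\mathrm i\chi}|^2+\beta W(v)+\mu'\|z\|^2,
$$

where $\beta=s^4(2s-1)^4/(\eta\varepsilon^2s^D)$ and $\mu'=\mu/(2\eta\varepsilon^2s^D)$.

Require $\varepsilon\tau_0\le1/2$, so that $s\ge1/4$ whenever $\tau\ge-\tau_0$. For $|\tau|\le\tau_0$ we then have $\beta\le4^D\varepsilon^2\tau_0^4/\eta$. Choose $\varepsilon$ so small that, in this range, $\beta|W''|\le\lambda$ and $\beta W\le\lambda r^2/8$ on the balls. Finally, choose $\theta\le10^{-4}$ so that $\mu'\le\lambda r^2/8$ for $s\ge1/4$ and $\mu\le\theta/s$.

The function $H$ is convex on each ball. For $|\tau|\le\tau_0$ this follows from $\beta|W''|\le\lambda$. For $|\tau|\ge\tau_0$ it follows because $v$ is within $2r$ of a local minimum of $W$. This proves (i). For (ii), apply Fact B with the following points.

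- If $|\tau|\le\tau_0$, take $z_*=z(\chi)$. Then $S(z_*)\le\lambda r^2/4$, while $S\ge0$.
- If $\tau\ge\tau_0$, take $z(\chi)$ and replace $v$ by its final value. This minimizes the first two terms of $S$ on the ball, and the third is at most $\lambda r^2/8$.
- If $\tau\le-\tau_0$, set all coordinates except $z_1,z_2$ to zero. In $(z_1,z_2)$, the function $S$ is a sum of two isotropic quadratics; take its minimizer, which lies on the segment from $0$ to $(z_1(\chi),z_2(\chi))$. The resulting point minimizes $S$ on the ball and is within $\|z(\chi)\|\le r'$ of the center.

Lemma 6 now gives an objective with relative complexity at most $Ck$. If the program accepts, then $H_*\le10^{-3}$. Otherwise $H_*\ge10$. Multiply the objective by $1.35$, which changes neither the curve nor $\kappa$. The value estimates of Lemma 6 become $f\ge-1$ and (7).

Finally, as $\tau$ crosses $[-1,1]$, the angle $\chi$ crosses an interval of length $\pi$, and $s\ge1/4$. The coordinate in Lemma 8(iv) moves between $0$ and $1/(4n)$ at least $T-1$ times. The continuation curve follows it within $2r$, so its length is at least $(T-1)/(16n)$. □

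**Proof of Corollary 10** (i) Apply Theorem 9 to a program with one gate that does nothing, $k=\lfloor\kappa/C\rfloor$ and $T=N^k-1$. For fixed $k$ and large $L$, we may take an even $N\ge L^c$. The length is then at least $L^{c'\kappa}$.

(ii) Fix an integer $j$, and take a 3-CNF formula on $\nu$ variables without repeated clauses. Put $N=2^{\lceil\nu/j\rceil}$. Use $j$ registers for an assignment, $j+1$ for a counter, one for scratch and one for the output.

Suppose we are given fewer than $N$ events, each depending on at most three registers. We can add a constant to another register conditionally on whether any of them occurs: count the events in the scratch register, apply one gate, and subtract the count again. For large $\nu$, this lets us test all clauses and all carry conditions. In particular, it implements conditional increments, with digits updated from most to least significant.

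One pass of the program does the following.

1. Add $N/2$ to the output if the counter is nonzero.
2. Increment the counter if the current assignment satisfies the formula.
3. Increment the assignment.
4. Add $N/2$ to the output if the counter is nonzero.

After each pass, the output is $N/2$ if the counter is nonzero, and $0$ otherwise. The counter cannot overflow in $T=N^j$ passes, so the program accepts exactly when the formula is satisfiable.

For large $\nu$, Theorem 9 gives $\kappa\le Cj$ and $L\le2^{C\nu/j}$, with construction time $2^{C\nu/j}$. An algorithm with running time $F(\kappa)L^{o(\kappa)}$ would therefore solve 3-SAT in time $O(2^{\varepsilon_j\nu})$, where $\varepsilon_j\to0$ as $j\to\infty$. This contradicts ETH.

(iii) The short steps in the proof of Theorem 4 traverse any $L$-regular curve in polynomial space. So Prediction is in PSPACE.

For hardness we use the following result of Eppstein (2023), which builds on Lange, McKenzie, and Tapp (2000). Given a reversible Boolean circuit $\pi$, a string $y$ and an integer $T$ in binary, computing $\pi^T(y)$ is PSPACE-hard.

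With $N=2$, our gates include NOT, controlled NOT and Toffoli gates, which implement such circuits with the help of scratch registers. Conjugation by NOT gates reduces to $y=0$, and idle registers ensure $T<2^k$. Any chosen bit can serve as the first register. By Theorem 9, each bit of $\pi^T(y)$ is then obtained from one instance of Prediction of polynomial size. □
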